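# Uniqueness of Worst-Case Regret Equilibria in Acyclic Routing Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the routing model of Meir and Parkes, agents know edge loads only up to a factor $r$, and may choose routes that minimize their worst-case regret. We ask when this behavior determines the traffic, and answer the question for acyclic networks with one source–target pair. For a common uncertainty level $r>1$, equilibrium loads are unique for all strictly increasing costs if and only if the network is *tree-like*, a simple condition on pairs of edges. In that case there is also a weak potential, and rational moves can lead from any state to the equilibrium loads in the limit. On every other network, suitable costs give two equilibria whose social costs differ by an arbitrarily large factor. With affine costs and large $r$, the worst such factor is $\Theta(r)$. We also characterize uniqueness for populations with two uncertainty levels, where it fails already on three parallel edges.

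## 1 Introduction

Much of the appeal of nonatomic congestion games is that they make a single prediction. If costs are strictly increasing, then equilibria minimize a strictly convex function of the edge loads, so the equilibrium loads are unique on every network [Beckmann et al., 1956].

Meir and Parkes [2015] extended these games to agents who know each load only up to a factor $r$, and considered two behaviors. Agents who share the same $r$ and minimize their *worst-case cost* (WCC) play another congestion game, so uniqueness carries over. Agents who minimize their *worst-case regret* (WCR), in the sense of Savage [1951], do not.

The regret of a route is measured against alternatives, so it depends on roads that the agent does not take. When drivers leave a road, that road looks more promising, and the regret of drivers elsewhere goes up. Two roads can thus push traffic off each other and onto a third.

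Meir and Parkes showed that WCR equilibria exist, and found a weak potential for parallel edges under a convexity condition. They did not ask on which networks the equilibrium is unique, and we know of no later work that does.

**Our contribution.** We consider acyclic networks in which all agents have the same source and target. Two edges *cross* if some route uses both, some route uses only the first, some only the second, and some neither. We split the network at the vertices that all routes visit, and call it *tree-like* if no two edges in the same piece cross.

- For a common level $r>1$, equilibrium loads are unique for all strictly increasing costs exactly on tree-like networks. On any other network, the ratio between the social costs of two equilibria is unbounded over such costs (Theorem 1).
- On tree-like networks with a common level and strictly increasing costs, there is an explicit weak potential. From any state, some sequence of rational moves makes the loads converge to equilibrium (Theorem 4). No convexity is needed.
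- With two distinct levels, loads are unique for all strictly increasing costs exactly when each piece has at most two routes (Theorem 6).
- Multiplicity also occurs with affine costs. For every $r>1$, adding a road that nobody uses can create a second equilibrium (Proposition 7). For $r\ge10$, the worst ratio between the social costs of two equilibria lies between $r/9$ and $2r$ (Proposition 8).

The main theorem is proved in the body of the paper, except for one graph lemma. All remaining proofs are in the Appendix.

## 2 Preliminaries

**Nonatomic routing games.** A *network* is a finite acyclic directed multigraph $G$ with a source $o$ and a target $d$. A *route* is a path from $o$ to $d$, and we assume that every edge lies on a route. A *subnetwork* is a union of routes. A mass $n>0$ of agents travels from $o$ to $d$. Each edge has a continuous, nonnegative, nondecreasing cost function $c_e$. Costs are *affine* if $c_e(t)=a_et+b_e$ with $a_e,b_e\ge0$.

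**Game states.** A *state* $\mathbf s$ assigns a mass $s_P\ge0$ to each route $P$, with total $n$. Route $P$ is *used* if $s_P>0$. The *load* of edge $e$ is $x_e=\sum_{P\ni e}s_P$, and the *social cost* is $SC(\mathbf s)=\sum_e x_ec_e(x_e)$. Quantities that belong to a second state $\mathbf s'$ carry a prime.

**Worst-case regret.** Following Meir and Parkes [2015], an agent with uncertainty level $r\ge1$ considers every load in $[x_e/r,\,rx_e]$ possible, independently for each edge. Her cost for $e$ thus ranges between
$$\ell_e=c_e(x_e/r)\qquad\text{and}\qquad u_e=c_e(rx_e).$$
We write $\ell(F)$ and $u(F)$ for sums over a set $F$ of edges. The most by which route $P$ can cost more than route $Q$ is
$$D(P,Q)=u(P\setminus Q)-\ell(Q\setminus P).$$
Hence the worst-case regret of $P$, or simply its *regret*, is
$$R(P)=\max_Q D(P,Q)=u(P)-\min_Q\big[u(P\cap Q)+\ell(Q\setminus P)\big].\tag{1}$$
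A route $Q$ that attains the maximum is a *rival* of $P$. We allow $Q=P$. Except in Theorem 6, all agents have the same $r$.

**Equilibrium and potential.** A state is an *equilibrium* if every used route has minimum regret. We use the following theorem of Hartman and Stampacchia [1966]. If $C\subseteq\mathbb R^N$ is nonempty, compact and convex, and $F:C\to\mathbb R^N$ is continuous, then some $\mathbf s\in C$ satisfies $\langle F(\mathbf s),\mathbf s'-\mathbf s\rangle\ge0$ for all $\mathbf s'\in C$. Applied to the vector of regrets, it shows that an equilibrium exists.

A *move* shifts agents between routes, so that the state changes along a line segment. It is *rational* if, at every state on the segment, each moving agent's new route has strictly smaller regret than her old one. A function of the state is a *weak potential* if, at every non-equilibrium state, there are arbitrarily small rational moves that decrease it.

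**Blocks.** The vertices that lie on all routes split $G$ into *blocks*, which are networks connected in series. A route of $G$ consists of an independent choice of a route in each block. By (1), its regret is the sum of the regrets of these parts. Thus a state is an equilibrium if and only if it induces an equilibrium in every block.

## 3 Introducing tree-like networks

Edges $e$ and $f$ *cross* if each of the four subsets of $\{e,f\}$ equals $P\cap\{e,f\}$ for some route $P$. A network is *tree-like* if no two edges of the same block cross. This can be tested in polynomial time, by counting the routes through each edge and each pair of edges.

The following networks are tree-like, as are their series compositions.

- *Extension-parallel networks*, which are built by parallel composition and by adding single edges in series. Here the sets of routes through two edges are nested or disjoint.
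- *The Wheatstone (Braess) network*, which has only three routes.
- *Two disjoint routes joined by shortcuts from the first to the second*, where the shortcuts leave and arrive in the same order. Order the routes by where they switch. Each edge then serves an initial segment of this order, a final segment, or a single route.

For a network that is not tree-like, take two pairs of parallel edges in series and add a direct edge from $o$ to $d$. The Wheatstone network with such a direct edge is another example.

**Theorem 1.** *Let $G$ be an acyclic network. Fix $n>0$ and a common uncertainty level $r>1$.*

*(a) If $G$ is tree-like, then for any strictly increasing costs, all equilibria have the same loads.*

*(b) If $G$ is not tree-like, then for every $C>1$ there are positive, smooth, strictly increasing costs with two equilibria $\mathbf s,\mathbf s'$ such that $SC(\mathbf s')\ge C\cdot SC(\mathbf s)$.*

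### 3.1 The tree of routes

Fix a block with no crossing edges, and let $A$ be its set of routes. An edge that lies on all routes does not affect regret. Every other edge splits $A$ into the routes that use it and those that do not.

Two bipartitions are *compatible* if some part of one is disjoint from some part of the other. Since no edges cross, our bipartitions are pairwise compatible. A theorem of Buneman [1971] states that for any such family there is a finite tree $T$, and a placement of the elements of $A$ at its vertices, such that the bipartitions correspond one-to-one to those obtained by deleting an edge of $T$. Distinct routes are separated by some edge of $G$, so they occupy distinct vertices.

We call the edges of $T$ *links*. An *arc* $a$ is a link with a direction, and $\bar a$ is its reverse. Let $E(a)$ be the set of edges used by exactly the routes on the tail side of $a$. Give $a$ the length
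$$D(a)=u(E(a))-\ell(E(\bar a)),$$
which may be negative. Then $D(P,Q)$ is the length of the directed path $[P,Q]$ in $T$. The lengths have two properties.

**(L1)** $D(a)+D(\bar a)\ge0$, since $u_e\ge\ell_e$.

**(L2)** If costs are strictly increasing, then $D(a)$ is a strictly increasing function of the mass $m$ on the tail side of $a$. Indeed, edges in $E(a)$ have load $m$, edges in $E(\bar a)$ have load $n-m$, and at least one of these sets is nonempty.

We view each link as a segment, and give a fraction of an arc the same fraction of its length. This defines $D(y,z)$ for all points $y,z$ of $T$. By (L1),
$$D(y,w)\le D(y,z)+D(z,w),\tag{2}$$
with equality if $z\in[y,w]$.

For any point $y$, let $R(y)=\max_{S\in A}D(y,S)$, and call the maximizers the rivals of $y$. A point $z$ is a *center* if no component of $T\setminus\{z\}$ contains all rivals of $z$. The next lemma shows that, although different routes have different rivals, all agents in effect compare their routes with one benchmark.

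**Lemma 2.** *In every state, $T$ has a center $z$. For any center, $R(P)=D(P,z)+R(z)$ for all $P\in A$.*

*Proof.* Suppose that no vertex is a center. Let each vertex point along the link that leads to all of its rivals. There are more vertices than links, so two adjacent vertices $v,w$ point at each other. Let $A_v$ and $A_w$ be the routes on the respective sides of their link. The continuous function
$$y\mapsto \max_{S\in A_w}D(y,S)-\max_{S\in A_v}D(y,S)$$
is positive at $v$ and negative at $w$. It therefore vanishes at an inner point of the link. That point has rivals on both sides, so it is a center.

Now let $z$ be a center. By (2), $R(P)\le D(P,z)+R(z)$. By the definition of a center, some rival $S$ of $z$ satisfies $z\in[P,S]$. For this route, $D(P,S)=D(P,z)+R(z)$. ∎

## 4 Routing Games on Tree-Like Networks

**Uniqueness.** Given states $\mathbf s$ and $\mathbf s'$, call $P$ a *gainer* if $s'_P>s_P$ and a *loser* if $s'_P<s_P$. We show that some gainer always becomes worse relative to some loser. The difficulty is that the center moves with the state.

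**Lemma 3.** *Consider a block with no crossing edges and strictly increasing costs. For any states $\mathbf s\ne\mathbf s'$ there are a gainer $P$ and a loser $Q$ such that*
$$R'(P)-R'(Q)>R(P)-R(Q).\tag{3}$$

*Proof.* Let $z$ and $z'$ be centers for $\mathbf s$ and $\mathbf s'$. Subdivide $T$ so that both are vertices. This preserves (L1) and (L2).

Let $\delta(a)$ be the increase in mass on the tail side of $a$, so that $\delta(\bar a)=-\delta(a)$. Call $a$ *forward* if $\delta(a)>0$. The values $\delta(a)$ on forward arcs form a flow in $T$, whose sources are the gainers and whose sinks are the losers. Decompose this flow into directed paths from gainers to losers, and call them *flow paths*. There is at least one flow path, and every forward arc lies on one.

Let $[P,Q]$ be a flow path. By Lemma 2,
$$R(P)-R(Q)=D(P,z)-D(Q,z)=\sum_{a\in[P,Q]}g(a),$$
where $g(a)=D(a)$ if $z$ is on the head side of $a$, and $g(a)=-D(\bar a)$ otherwise. The same formula holds in $\mathbf s'$, with $g'$ defined from $D'$ and $z'$. For a forward arc, (L1) and (L2) give
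$$D'(a)>D(a)\ge-D(\bar a)\qquad\text{and}\qquad -D'(\bar a)>-D(\bar a).$$
Hence $g'(a)>g(a)$, unless $z'$ is on the tail side of $a$ and $z$ is on its head side.

Suppose that the lemma fails. Then **every flow path contains an arc of the directed path $[z',z]$.** In particular $z\neq z'$, and $[z',z]$ contains a forward arc.

Choose a rival $S$ of $z$ in state $\mathbf s$ with $z\in[z',S]$. Choose a rival $S'$ of $z'$ in state $\mathbf s'$ with $z'\in[z,S']$. The directed path $\Pi=[S',S]$ visits $S',z',z,S$ in this order.

Two directed paths in a tree traverse their common links either all in the same direction or all in opposite directions. Every flow path shares an arc with $\Pi$, so no flow path contains the reverse of an arc of $\Pi$. Therefore $\delta\ge0$ on all arcs of $\Pi$. By (L2),
$$D'(z',S')\le D(z',S')\qquad\text{and}\qquad D'(z',S)>D(z',S).$$
Using these inequalities, the choice of $S$ and $S'$, and finally (2), we get
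$$\begin{aligned}
D(z,S)\ \ge\ D(z,S')&=D(z,z')+D(z',S')\\
&\ge D(z,z')+D'(z',S')\\
&\ge D(z,z')+D'(z',S)\\
&> D(z,z')+D(z',S)\ \ge\ D(z,S),
\end{aligned}$$
which is a contradiction. ∎

*Proof of Theorem 1(a).* Suppose that some block has two equilibria $\mathbf s\ne\mathbf s'$, and take $P,Q$ from Lemma 3. Route $P$ is used in $\mathbf s'$, so $R'(P)-R'(Q)\le0$. Route $Q$ is used in $\mathbf s$, so $R(P)-R(Q)\ge0$. This contradicts (3). ∎

**Convergence.** Define the *gap* of a block as
$$\gamma(\mathbf s)=\max_{P:\,s_P>0}R(P)-\min_QR(Q),$$
and let $\Gamma(\mathbf s)$ be the sum of the gaps of all blocks. A state is an equilibrium exactly when $\Gamma=0$.

**Theorem 4.** *On a tree-like network with strictly increasing costs and a common level $r$, the function $\Gamma$ is a weak potential. Moreover, from any state there is a finite or infinite sequence of rational moves along which $\Gamma$ decreases to $0$ and the loads converge to the equilibrium loads.*

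The proofs of Theorems 1(a) and 4 use only the family of routes. They apply to any symmetric congestion game whose strategy set is a product, over disjoint sets of resources, of families with no crossing pair.

## 5 Multiple Equilibria

**Homogeneous uncertainty.** We first reduce all networks that are not tree-like to one pattern. Given *key edges* $e_0,\dots,e_4$, the *trace* of a route is the set of indices of the key edges on it.

**Lemma 5.** *An acyclic network that is not tree-like has a subnetwork $H$ and key edges $e_0,\dots,e_4$ with the following property. $H$ has exactly one route with each of the traces $\{1,3\}$, $\{1,4\}$, $\{2,3\}$ and $\{0\}$, at most one route with trace $\{2,4\}$, and no other routes.*

We denote these routes by $P_{13},P_{14},P_{23},P_0$ and $P_{24}$. In the construction below, $P_{14}$ and $P_{23}$ are each other's rivals, and the regret of both rises when both lose traffic.

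*Proof of Theorem 1(b).* Let $\mathbf s$ put mass $n/4$ on each of $P_{13},P_{14},P_{23},P_0$. Obtain $\mathbf s'$ by changing these masses by $3\epsilon,-2\epsilon,-2\epsilon,\epsilon$, respectively. The loads of $e_0,e_1,e_3$ rise, and those of $e_2,e_4$ fall. Choose $\epsilon>0$ so small that the two loads $y_-<y_+$ of each key edge satisfy $y_+<ry_-$.

We first prescribe the intervals $[\ell_e,u_e]$, and then realize them by cost functions. Fix $M\ge20$ and set:

| | $e_1,e_3$ | $e_2,e_4$ | $e_0$ |
|---|---|---|---|
| $\mathbf s$ | $[1,\,M]$ | $[8,\,M-1]$ | $[10,\,2M-8]$ |
| $\mathbf s'$ | $[2,\,M+1]$ | $[6,\,M-2]$ | $[11,\,2M-5]$ |

For the moment, let the other edges of $H$ be free, and ignore routes outside $H$. Sharing a key edge with $P$ contributes at least $18$ to the bracket in (1). On the other hand, every $P$ has an alternative $Q$ that shares no key edge with it and has $\ell(Q)\le11$. So no rival of $P$ shares a key edge with $P$, and we obtain:

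| route | rival | regret in $\mathbf s$ | regret in $\mathbf s'$ |
|---|---|---|---|
| $P_{13}$ | $P_0$ | $2M-10$ | $2M-9$ |
| $P_{14}$ | $P_{23}$ | $2M-10$ | $2M-9$ |
| $P_{23}$ | $P_{14}$ | $2M-10$ | $2M-9$ |
| $P_0$ | $P_{13}$ | $2M-10$ | $2M-9$ |
| $P_{24}$, if present | $P_{13}$ | $2M-4$ | $2M-8$ |

Thus both states are equilibria.

Next, give the non-key edges of $H$ the cost $\eta t$, for a small $\eta>0$. Regrets change by $O(\eta)$, and rivals still share no key edge. So a small change in the upper endpoint of a key edge shifts the regret of the routes through it by the same amount, and affects no other route. We can therefore restore the equalities in each state by changing the upper endpoints of $e_4,e_2,e_0$ by $O(\eta)$. Route $P_{24}$ remains strictly worse.

Give every edge outside $H$ the cost $L+t$, where $L>2u(H)$ in both states. A route through such an edge is not a rival of any route of $H$. Its own regret exceeds $u(H)$, which bounds all regrets in $H$. Hence both states are equilibria in $G$.

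It remains to define the costs of the key edges. For each of them,
$$y_-/r<y_+/r<y_-<y_+<ry_-<ry_+.$$
The intervals prescribe increasing values at the first two and last two points. At $y_-$ and $y_+$ we prescribe the values $12$ and $13$ for $e_1,\dots,e_4$, and the values $12$ and $M$ for $e_0$. The six values are positive and strictly increasing, so a positive, smooth, strictly increasing function interpolates them.

For small $\eta$ we have $SC(\mathbf s)\le26n$, whereas $SC(\mathbf s')\ge Mn/4$. Taking $M\ge104C$ completes the proof. ∎

**Diverse population.** Now suppose that there are finitely many types, where type $i$ has mass $n_i>0$ and level $r_i$. In equilibrium, each type uses only routes that minimize its own regret.

**Theorem 6.** *Let $G$ be an acyclic network. If every block has at most two routes, then equilibrium loads are unique for every population and all strictly increasing costs. Otherwise, for any population of two types with $1\le r_1<r_2$, there are smooth, strictly increasing costs with two equilibria whose loads differ.*

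In particular, uniqueness fails on three parallel edges. This separates the two behaviors. A diverse WCC population plays a congestion game with player-specific costs, and such a game has unique loads on parallel edges when costs are strictly increasing [Konishi, 2004; Milchtaich, 2005].

### 5.1 Equilibrium quality for affine games

The costs in Theorem 1(b) are not convex, and one might suspect that this is what causes multiplicity. However, affine costs suffice on suitable networks, even when the uncertainty is slight.

**Proposition 7.** *For every $r>1$ there is a series-parallel network with strictly increasing affine costs that has two equilibria with different loads. One of its edges is unused in both equilibria, and deleting this edge makes the equilibrium loads unique.*

The choice among affine equilibria can also matter greatly for welfare.

**Proposition 8.** *For every $r\ge10$ there is an affine game on an acyclic network with eight edges that has two equilibria whose social costs differ by a factor greater than $r/9$. For $r\ge2$, this factor is at most $2r$ in every affine game.*

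## 6 Discussion

**Related work.** The model, the existence of equilibria and the question of convergence are due to Meir and Parkes [2015]. They showed that the largest regret of a used route is a weak potential on parallel edges, for costs that they call $r$-convex. Theorem 4 uses a different function, covers all tree-like networks, and replaces $r$-convexity by strict monotonicity. Later work on this kind of uncertainty studies perceived costs that are sums over edges, as under WCC [Sekar et al., 2017; Meir and Parkes, 2018].

Formula (1) is standard in min–max regret optimization with interval data [Aissi et al., 2009]. It is also classical that minimax regret depends on alternatives that are never chosen [Chernoff, 1954], and Proposition 7 is an equilibrium form of this effect. Bekhor et al. [2012] study traffic equilibria under a different, stochastic notion of regret.

Topological characterizations of uniqueness are known for nonatomic players with player-specific costs [Milchtaich, 2005] and for atomic splittable players [Richman and Shimkin, 2007; Bhaskar et al., 2015]. Our question is modeled on theirs, as is the plan of embedding a small counterexample. In those settings multiplicity requires players who differ, whereas all agents in Theorem 1 are identical.

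Extension-parallel networks appear in the study of strong equilibria [Holzman and Law-yone, 2003], and their series compositions in the study of the informational Braess paradox [Acemoglu et al., 2018]. Tree-like networks form a strictly larger class.

Lemma 2 is a directed version of the fact that a path to a farthest vertex of a tree passes through the tree's center [Handler, 1973]. The conclusion of Lemma 3 is an analogue, for states of fixed total mass, of the P-function property of Moré and Rheinboldt [1973].

### 6.1 Conclusions

For regret-averse agents, whether costs and demand determine the traffic depends on how the routes overlap. If the routes of each block can be placed on a tree, then identical agents share a benchmark, and with strictly increasing costs the equilibrium loads are unique. A single crossing pair inside a block is enough to lose this guarantee.

Our characterizations range over all strictly increasing costs, and concern acyclic networks with one source–target pair. We have not determined which networks guarantee uniqueness for convex or affine costs, nor what happens when the network has directed cycles. Also, Theorem 4 shows that *some* sequence of rational moves converges. It remains open whether uncoordinated dynamics always do.

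# Appendix

## I Proofs

**Theorem 4.** *On a tree-like network with strictly increasing costs and a common level $r$, the function $\Gamma$ is a weak potential. Moreover, from any state there is a finite or infinite sequence of rational moves along which $\Gamma$ decreases to $0$ and the loads converge to the equilibrium loads.*

*Proof.* Agents can change their route in one block without affecting the other blocks, so we may treat the blocks in rotation. Consider a single block with $N$ routes. Regrets are uniformly continuous in the state. Hence there is a positive nondecreasing function $\mu$ such that moving a mass of at most $\mu(\gamma)$ changes no regret by more than $\gamma/(3N)$.

*One move.* Let $\gamma=\gamma(\mathbf s)>0$, and sort the regrets. Between the smallest regret and the largest regret of a used route, some two consecutive values differ by at least $\gamma/N$. Let $X$ be the routes above this jump and $Y$ the routes below it. The mass $s(X)$ is positive.

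Fix $0<\epsilon\le\min\{\mu(\gamma),s(X)\}$. Let $C$ be the set of states obtained from $\mathbf s$ by moving a total mass $\epsilon$ from $X$ to $Y$. During any such move, every route of $Y$ keeps a strictly smaller regret than every route of $X$. So the move is rational.

The set $C$ is compact and convex. Apply the Hartman–Stampacchia theorem to the regrets on $C$, and let $\mathbf s'$ be the resulting state. Testing its inequality on small shifts within $Y$ and within $X$ gives two facts about $\mathbf s'$.

- Every gainer has minimum regret in $Y$, and hence among all routes.
- Every loser has regret at least that of every used route in $X$, and hence of every used route.

For the gainer $P$ and loser $Q$ of Lemma 3, it follows that
$$\gamma(\mathbf s')\le R'(Q)-R'(P)<R(Q)-R(P)\le\gamma(\mathbf s).\tag{4}$$
The last inequality holds because $Q$ is used in $\mathbf s$. Since $\epsilon$ can be arbitrarily small, the gap is a weak potential.

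*Convergence.* Repeat this move with the largest allowed $\epsilon$, and suppose that the gap stays above some $\gamma_*>0$. There are two kinds of moves.

If $\epsilon=s(X)$, then only routes of $Y$ are used after the move. Their regrets were within $\gamma-\gamma/N$ of each other, and each changes by at most $\gamma/(3N)$. So the gap falls by at least $\gamma_*/(3N)$.

Otherwise $\epsilon\ge\mu(\gamma_*)$. Consider the continuous function
$$\Psi(\mathbf s,\mathbf s')=\max_{P,Q}\ \min\big\{s'_P-s_P,\ \ s_Q-s'_Q,\ \ R'(P)-R'(Q)-R(P)+R(Q)\big\}.$$
By Lemma 3, it is positive on the compact set of pairs with $\|\mathbf s-\mathbf s'\|_1\ge2\mu(\gamma_*)$. So it has a positive minimum there. Applying (4) to the routes that attain $\Psi$ shows that the gap falls by at least this minimum.

Thus every move lowers the gap by a fixed positive amount, which is impossible. So the gap tends to $0$. By continuity, every limit point of the sequence is an equilibrium. The block has only one equilibrium, so the sequence converges to it. ∎

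In the next two proofs, an *ear* of a subgraph is a directed path whose two ends lie in the subgraph, and whose edges and inner vertices do not. A route that is not contained in a subnetwork contains an ear of that subnetwork. By acyclicity, adding an ear to a subnetwork gives a subnetwork.

**Lemma 5.** *An acyclic network that is not tree-like has a subnetwork $H$ and key edges $e_0,\dots,e_4$ with the following property. $H$ has exactly one route with each of the traces $\{1,3\}$, $\{1,4\}$, $\{2,3\}$ and $\{0\}$, at most one route with trace $\{2,4\}$, and no other routes.*

*Proof.* Let $B$ be a block with crossing edges. We fix one route in every other block and work inside $B$, whose ends we call $o$ and $d$. A vertex is a *hub* if it has at least two paths from $o$ and at least two paths to $d$.

*Case I: $B$ has no hub.* On any route $P$, consider the first vertex that has at least two paths from $o$. It exists because $B$ has several routes. This vertex has a unique path to $d$, and its predecessor on $P$ has a unique path from $o$. So the edge of $P$ between them is *private*: it lies on no other route.

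Let $e_1$ and $e_3$ cross. Choose routes $P_{13},P_{14},P_{23},P_0$ that contain both edges, only $e_1$, only $e_3$, and neither, respectively. Let $H$ be their union. It contains no further route, since it misses that route's private edge. Let $e_4,e_2,e_0$ be private edges of $P_{14},P_{23},P_0$, respectively.

*Case II: $B$ has a hub.* Call a block *proper* if it has at least two routes. The routes through a hub form a subnetwork with at least two proper blocks. Let $H'$ be a maximal subnetwork of $B$ with at least two proper blocks. Since $B$ is a single block, $H'\ne B$. So $H'$ has an ear, say from $p$ to $q$. Let $e_0$ be an edge of this ear.

Let $B_1$ be the first proper block of $H'$, and let $v$ be its last vertex. Let $w$ be the first vertex of the last proper block. We claim that $p$ strictly precedes $v$ in $H'$. If not, then $q$ follows $v$ by acyclicity. After adding the ear, $v$ would still lie on all routes and have at least two paths on each side, contrary to maximality. Symmetrically, $q$ strictly follows $w$.

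Take a path $F$ in $H'$ from $o$ through $p$ to $v$. It has an ear inside $B_1$ that rejoins $F$ strictly after $p$:

- If $p$ is an inner vertex of $B_1$, then some route of $B_1$ avoids $p$. This route contains an ear of $F$ that bypasses $p$.
- Otherwise $p$ is at or before the start of $B_1$. Then any route of $B_1$ not contained in $F$ supplies a suitable ear.

Let $e_2$ be an edge of this ear, and let $e_1$ be the edge of $F$ that enters the ear's last vertex. The union of $F$ and its ear has exactly two paths from $o$ to $v$. One contains $e_1$ but not $e_2$, and the other contains $e_2$ but not $e_1$. The union also has exactly one path from $o$ to $p$, which contains neither edge.

Make the symmetric construction between $w$ and $d$, using $q$, to obtain $e_3$ and $e_4$. Let $H$ consist of these two parts, one path from $v$ to $w$ in $H'$, and the ear from $p$ to $q$. Exactly one route of $H$ uses this ear, and its trace is $\{0\}$. There are four other routes, with traces $\{1,3\},\{1,4\},\{2,3\},\{2,4\}$. ∎

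**Theorem 6.** *Let $G$ be an acyclic network. If every block has at most two routes, then equilibrium loads are unique for every population and all strictly increasing costs. Otherwise, for any population of two types with $1\le r_1<r_2$, there are smooth, strictly increasing costs with two equilibria whose loads differ.*

*Proof.* Consider a block with two routes $P,Q$. Let $\Delta_i=D_i(P,Q)-D_i(Q,P)$, computed at level $r_i$. This is a strictly increasing function of the total mass on $P$. Since $D_i(P,Q)+D_i(Q,P)\ge0$, type $i$ uses $P$ in equilibrium only if $\Delta_i\le0$, and uses $Q$ only if $\Delta_i\ge0$.

Suppose that equilibrium $\mathbf s'$ has more mass on $P$ than equilibrium $\mathbf s$. Then some type $i$ uses $P$ in $\mathbf s'$ and $Q$ in $\mathbf s$. This gives $0\ge\Delta_i'>\Delta_i\ge0$, a contradiction.

Now suppose that some block has at least three routes. By Menger's theorem, it has two internally disjoint routes. Adding an ear to their union creates exactly one new route. Each of the three routes $P_0,P_1,P_2$ has an edge that is on neither of the others, because no route contains another. Call these edges $e_0,e_1,e_2$, and fix one route in every other block.

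In $\mathbf s$, type 2 splits evenly between $P_0$ and $P_1$, and type 1 splits evenly between $P_1$ and $P_2$. To obtain $\mathbf s'$, move a mass $2\epsilon$ of type 2 from $P_1$ to $P_0$, and a mass $\epsilon$ of type 1 from $P_2$ to $P_1$. The load of $e_0$ rises, and the loads of $e_1$ and $e_2$ fall. Prescribe the following intervals. If $r_1=1$, replace each interval of type 1 by its lower endpoint.

| | $e_0$ | $e_1$ | $e_2$ |
|---|---|---|---|
| type 1, $\mathbf s$ | $[20,22]$ | $[11,13]$ | $[11,13]$ |
| type 1, $\mathbf s'$ | $[21,23]$ | $[10,12]$ | $[10,12]$ |
| type 2, $\mathbf s$ | $[7,30]$ | $[2,34]$ | $[6,40]$ |
| type 2, $\mathbf s'$ | $[8,31]$ | $[1,33]$ | $[3,39]$ |

Suppose first that only these three routes exist and that their other edges are free. In both states, type 1 is indifferent between $P_1$ and $P_2$, and finds $P_0$ strictly worse. The regrets of type 2 are $(28,28,38)$ in $\mathbf s$ and $(30,30,38)$ in $\mathbf s'$. So both states are equilibria.

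As in Theorem 1(b), give the other edges of the three routes the cost $\eta t$, and all remaining edges the cost $L+t$ with $L$ large. In each state, restore the indifference of type 2 through its upper endpoint on $e_0$. Restore that of type 1 through its upper endpoint on $e_2$, or its single value there if $r_1=1$. These changes are $O(\eta)$.

For small $\epsilon$ and $\eta$, the values prescribed on each edge increase strictly with the points at which they are prescribed. Hence nonnegative, smooth, strictly increasing costs interpolate them. ∎

## II Affine games

In both examples below, $n=1$ and $K=r^2$. An edge with cost $art+b$ and load $x$ has the interval $[ax+b,\ Kax+b]$.

**Proposition 7.** *For every $r>1$ there is a series-parallel network with strictly increasing affine costs that has two equilibria with different loads. One of its edges is unused in both equilibria, and deleting this edge makes the equilibrium loads unique.*

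*Proof.* Let $b=(3K+1)/4$, so that $1<b<K$ and $K+1<2b$. For a large integer $k$, let $\beta=bk/(k-1)-1>0$. Connect $k$ pairs of parallel edges in series. In each pair, the first edge costs $rt$ and the second costs $b+\beta rt$. This network is tree-like, so its equilibrium loads are unique. Now add a bypass from $o$ to $d$ with cost $kb+t$.

For $i\in\{0,1\}$, let $\mathbf s^i$ spread the agents evenly over the routes that avoid the bypass and use exactly $i$ second edges. With $y=i/k$, the intervals in each pair are
$$[\ell_1,u_1]=[1-y,\ K(1-y)],\qquad[\ell_2,u_2]=[b+\beta y,\ b+K\beta y].$$
For large $k$, both states satisfy $\ell_1<\ell_2\le u_2<u_1$ and $u_1+\ell_1<u_2+\ell_2$. By (1), a route through the pairs with $j$ second edges has regret
$$R_j=(k-j)u_1+ju_2-\min\{kb,\,g_j\},\qquad\text{where } g_j=(k-j)\ell_2+j\ell_1.$$
The sequence $g_j$ is decreasing, and $g_i=kb$ in state $\mathbf s^i$. For $i=1$, this follows from the choice of $\beta$. Therefore
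$$R_{j+1}-R_j=\begin{cases}u_2-u_1<0&\text{if } j<i,\\ (u_2+\ell_2)-(u_1+\ell_1)>0&\text{if } j\ge i.\end{cases}$$
So $R_j$ is smallest at $j=i$. The bypass has regret $k(b-\ell_1)\ge k(b-1)>k(K-b)\ge R_i$. Hence both $\mathbf s^0$ and $\mathbf s^1$ are equilibria. ∎

**Proposition 8.** *For every $r\ge10$ there is an affine game on an acyclic network with eight edges that has two equilibria whose social costs differ by a factor greater than $r/9$. For $r\ge2$, this factor is at most $2r$ in every affine game.*

*Proof.* Let $\alpha=(K+3)/(K-1)$. Then $1<\alpha<1.05$ and $K\alpha=K+3+\alpha$. On the vertices $o,1,2,3,4,d$, take the following edges, where $\epsilon>0$ is small.

| edges | cost |
|---|---|
| $o\to1,\ \ 4\to d$ | $\alpha rt$ |
| $1\to2,\ \ 3\to4$ | $rt$ |
| $2\to3$ | $3$ |
| $2\to d,\ \ o\to3$ | $K/2$ |
| $1\to4$ | $rt/\epsilon$ |

The routes are $P=o1234d$, $Q_1=o12d$, $Q_2=o34d$ and $S=o14d$.

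For $\lambda\in[0,2]$, put a mass $\epsilon\lambda$ on $S$, so that the edge $1\to4$ has the interval $[\lambda,K\lambda]$. In state $\mathbf s(\lambda)$, all other agents use $P$. In state $\mathbf s'(\lambda)$, they split evenly between $Q_1$ and $Q_2$. By symmetry, $R(Q_1)=R(Q_2)$ in both states.

As $\epsilon\to0$, the loads of the first four edges tend to $x$, where $x=1$ in $\mathbf s(\lambda)$ and $x=1/2$ in $\mathbf s'(\lambda)$. The values of $D$ converge, uniformly in $\lambda$, to
$$\begin{aligned}
D(P,S)&=2Kx+3-\lambda, & D(P,Q_i)&=(2K+3+\alpha)x+3-K/2,\\
D(S,Q_i)&=K\lambda+(K+2+\alpha)x-K/2, & D(S,P)&=K\lambda-2x-3,\\
D(Q_1,Q_2)&=(2K+2)x, & D(Q_1,S)&=(K-\alpha)x+K/2-\lambda,\\
&& D(Q_1,P)&=K/2-3-(1+\alpha)x.
\end{aligned}$$
Since $K\ge100$ and $1/2\le x\le1$, the left column gives the limits of $R(P)$, $R(S)$ and $R(Q_1)$.

For $x=1$, the limit of $R(S)-R(P)$ changes sign at $\lambda=(3K/2+1-\alpha)/(K+1)$, which lies in $(1,2)$. There $R(P)=2K+3-\lambda<2K+2=R(Q_1)$.

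For $x=1/2$, the limit of $R(S)-R(Q_1)$ changes sign at $\lambda=1-\alpha/(2K)$, which lies in $(0,1)$. There $R(Q_1)=K+1<K+3-\lambda=R(P)$.

By the intermediate value theorem, for small $\epsilon$ each difference vanishes at a nearby value of $\lambda$, and the strict inequalities persist. This gives an equilibrium $\mathbf s$ of the first kind and an equilibrium $\mathbf s'$ of the second. As $\epsilon\to0$,
$$\frac{SC(\mathbf s')}{SC(\mathbf s)}\ \to\ \frac{r^2/2+(\alpha+1)r/2}{2(\alpha+1)r+3}\ >\ \frac{r^2/2}{4.4\,r}\ >\ \frac r9 .$$

For the upper bound, consider an equilibrium of any affine game, with loads $x_e$. For a used route $P$ and any route $Q$,
$$u(P)-u(Q)\le D(P,Q)\le R(P)\le R(Q)\le u(Q).$$
Hence $\sum_e x_eu_e\le2\sum_e y_eu_e$ for the loads $y_e$ of any other state. Substituting $u_e=ra_ex_e+b_e$ and using $2x_ey_e\le x_e^2/2+2y_e^2$ gives
$$\frac r2\sum_e a_ex_e^2+\sum_e b_ex_e\ \le\ 2r\sum_e a_ey_e^2+2\sum_e b_ey_e .$$
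For $r\ge2$, the left side is at least the social cost of the equilibrium, and the right side is at most $2r$ times the social cost of the other state. ∎
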